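# When Is the Whole Generalized Hessian Matrix Positive Semidefinite at a Minimum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1984 Hiriart-Urruty, Strodiot and Nguyen asked for the largest class of $C^{1,1}$ functions in which every matrix of the generalized Hessian is positive semidefinite at a local minimum. We determine the largest such class that is stable under addition of $C^2$ functions. At points where second-order directional derivatives exist, the answer is rigid. The function must agree to second order with a quadratic plus a single penalty term $(\langle a,\cdot\rangle^+)^2$, and the Hessian of the quadratic must be the least element of the generalized Hessian. At such points we also prove an approximate form of this result. It loses a factor of order $\log p$ in dimension $p$, and that order is optimal. Under the same differentiability assumption, the classification extends to constrained problems with linearly independent active gradients. Finally, at a proximal critical point of a twice epi-differentiable function, we show that quadratic growth can imply tilt stability under all quadratic perturbations only if the second epi-derivative has at most two quadratic pieces.

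## 1. Introduction

The generalized Hessian matrix $\partial^2f(x_0)$ of Hiriart-Urruty, Strodiot and Nguyen [6] replaces the Hessian of a function with locally Lipschitz gradient by a compact convex set of matrices. The optimality conditions obtained from it have different quantifiers. At a local minimum, each direction $d$ admits *some* $M\in\partial^2f(x_0)$ with $\langle Md,d\rangle\ge0$. The sufficient condition requires *all* the matrices to be positive definite. This discrepancy disappears when the necessary condition can be strengthened to

$$\langle Md,d\rangle\ge0\quad\text{for all }M\in\partial^2f(x_0)\text{ and all }d.\tag{1.1}$$

Remark 3.1 of [6] shows that (1.1) can fail, observes that it holds for the penalty function $[\max\{g,0\}]^2$ with $g\in C^2$, and asks for the largest class in which it holds. Later work has refined the necessary conditions in many directions, for instance in [1, 11], and the impossibility of replacing "some" by "all" is still pointed out in recent papers [7, Remark 3]. We know of no answer to the question.

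Some requirement on the class is needed, since otherwise every function without local minima qualifies. A penalty term is meant to be added to an arbitrary smooth objective, so we require the class to be stable under addition of $C^2$ functions. We call the members of the largest such class *exact*, and we characterize them, without any further assumption, by an identity between two directional quantities.

Our main result is that the example of [6] is essentially the only one, provided second-order directional derivatives exist at the point. This proviso holds for semialgebraic functions, for functions with semismooth gradient, and for augmented Lagrangians with $C^2$ data. An exact function then has the second-order expansion of a quadratic plus one penalty term, and its generalized Hessian has a least element. If (1.1) holds only up to an error $\gamma$, the same description holds with an error governed by $\gamma\log p$, and the logarithm cannot be removed. The proviso cannot simply be dropped. It can be dispensed with, in a suitably modified statement, if (1.1) is required at a slightly larger set of points than the local minima.

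The reason for the rigidity is that exactness forces the function $d\mapsto\min_M\langle Md,d\rangle$ to satisfy the parallelogram law, so that it is a quadratic form by the theorem of Jordan and von Neumann [9]. The quantitative statement borrows three ideas from Banach space theory: the Gaussian argument of Kwapień [12], the dyadic estimate of Enflo, Lindenstrauss and Pisier [5], and the entropy construction of Kalton and Peck [10].

Sect. 2 contains the characterization, the structure theorems, and the equality case of the chain rule of [6]. Sect. 3 treats optimality conditions, first without constraints, then with constraints, and finally for extended-real-valued functions.

Two earlier works are close to our subject. Barbet, Daniilidis and Soravia [2] assume that $\partial^2f(x_0)$ has a least element in order to construct smooth minorants. Here that property is a conclusion. Lewis and Zhang [13] prove that quadratic growth and tilt stability are equivalent for prox-regular, partly smooth functions under a nondegeneracy condition. Thm. 3.3 goes in the converse direction and shows how little room there is for extending such an equivalence.

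## 2. Exact $C^{1,1}$ Functions

Throughout this section, $\mathcal O\subset\mathbb R^p$ is open, $x_0\in\mathcal O$, and $f\in C^{1,1}(\mathcal O)$, that is, $f$ is differentiable with locally Lipschitz gradient. We write $S$ for the Euclidean unit sphere and $t^+=\max\{t,0\}$. For symmetric matrices we put $A[d]=\langle Ad,d\rangle$, and $M\succeq A$ means that $M-A$ is positive semidefinite. The letters $A,B,M,Q$ always denote symmetric matrices.

The set $\partial^2f(x_0)$ is the convex hull of all limits of Hessians $\nabla^2f(x_i)$ with $x_i\to x_0$. We use two results of [6, Sect. 2].

**(F₁)** The set $\partial^2f(x)$ is nonempty, compact and convex. The mapping $\partial^2f$ is locally bounded and has a closed graph.

**(F₂)** If $[x,x+y]\subset\mathcal O$, then $f(x+y)=f(x)+\langle\nabla f(x),y\rangle+\frac12M[y]$ for some $M\in\partial^2f(x+sy)$ with $0<s<1$.

The definition also gives $\partial^2(f+\varphi)(x_0)=\partial^2f(x_0)+\nabla^2\varphi(x_0)$ when $\varphi$ is $C^2$. A function $F$ has *quadratic growth* at $x_0$ if $F(x)\ge F(x_0)+\kappa\|x-x_0\|^2$ near $x_0$ for some $\kappa>0$.

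### 2.1. *Definition and Computation of the Defect*

**Definition 2.1.** The *defect* $\gamma(f,x_0)$ is the least $\gamma\ge0$ with the following property: whenever $\varphi$ is $C^2$ and $x_0$ is a local minimum of $f+\varphi$, every $M\in\partial^2(f+\varphi)(x_0)$ satisfies $M\succeq-\gamma I$. We say that $f$ is *exact at* $x_0$ if $\gamma(f,x_0)=0$.

The functions that are exact at every point of $\mathcal O$ thus form the largest class, stable under addition of $C^2$ functions, in which (1.1) holds at all local minima.

For small $t\ne0$ put

$$\Delta_t(d)=\frac2{t^2}\big[f(x_0+td)-f(x_0)-t\langle\nabla f(x_0),d\rangle\big],$$

and define

$$\alpha(d)=\min_{M\in\partial^2f(x_0)}M[d],\qquad\beta(d)=\liminf_{t\to0}\Delta_t(d).\tag{2.1}$$

The lower limit is taken over both signs of $t$. On each ball, and for small $t$, the gradients $\nabla\Delta_t$ have a common Lipschitz constant, and $\Delta_t$ and $\nabla\Delta_t$ vanish at $0$. Hence $\beta$, like $\alpha$, is continuous, even and homogeneous of degree two.

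By the Arzelà–Ascoli theorem, every sequence $t_k\downarrow0$ has a subsequence along which $\Delta_{t_k}$ converges in $C^1_{\rm loc}(\mathbb R^p)$. We call any such limit a *blow-up* of $f$ at $x_0$.

**Lemma 2.1.** *Every blow-up $g$ satisfies*

$$g(x+y)\ge g(x)+\langle\nabla g(x),y\rangle+\alpha(y),\qquad x,y\in\mathbb R^p.\tag{2.2}$$

*In particular $g\ge\alpha$ and $\beta\ge\alpha$. If $g=A[\cdot]$ on a nonempty open set, then $A\in\partial^2f(x_0)$.*

*Proof.* Let $g=\lim\Delta_{t_k}$. By (F₂),

$$\Delta_{t_k}(x+y)-\Delta_{t_k}(x)-\langle\nabla\Delta_{t_k}(x),y\rangle=M_k[y],$$

where $M_k\in\partial^2f(c_k)$ and $c_k\to x_0$. By (F₁), the $M_k$ are bounded and their cluster points lie in $\partial^2f(x_0)$. This proves (2.2). Taking $x=0$ gives $g\ge\alpha$. Each value $\beta(d)$ equals $g(d)$ or $g(-d)$ for some blow-up, so $\beta\ge\alpha$.

For the last assertion, take a smooth $\psi\ge0$ with integral $1$ and compact support in the open set. Integration by parts gives

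$$\int\psi(x)\nabla^2f(x_0+t_kx)\,dx=\frac12\int\Delta_{t_k}(x)\nabla^2\psi(x)\,dx\longrightarrow A.$$

By (F₁), the distance from $\nabla^2f(x_0+t_kx)$ to the convex set $\partial^2f(x_0)$ tends to $0$ uniformly on the support of $\psi$. Hence $A$ belongs to that set. □

The same integration by parts shows that every Hessian of $f$ is a limit of averages of nearby Hessians. This recovers the known fact that a null set of points may be ignored in forming $\partial^2f(x_0)$.

**Lemma 2.2.** *Let $u:S\to(-\infty,+\infty]$ be lower semicontinuous, let $d\in S$, and let $c<\min\{u(d),u(-d)\}$ be real. Then there is a matrix $B$ with $B[d]=-c$ and $u+B[\cdot]>0$ on $S$.*

*Proof.* Take $B=-cI+R(I-dd^T)$ with $R\ge0$, so that $B[e]=-c+R(1-\langle d,e\rangle^2)$ on $S$. The required inequality holds wherever $u>c$. The compact set $\{u\le c\}$ does not contain $\pm d$, and $u$ is bounded below. The inequality therefore holds on this set too when $R$ is large. □

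We shall use the perturbations

$$\varphi_B(x)=-\langle\nabla f(x_0),x-x_0\rangle+\tfrac12B[x-x_0].$$

**Theorem 2.1.** *For every $f\in C^{1,1}(\mathcal O)$,*

$$\gamma(f,x_0)=\max_{d\in S}\,[\beta(d)-\alpha(d)].\tag{2.3}$$

*Thus $f$ is exact at $x_0$ if and only if $\alpha=\beta$. The defect is unchanged if Def. 2.1 is restricted to quadratic $\varphi$ for which $f+\varphi$ has quadratic growth at $x_0$.*

*Proof.* Suppose that $x_0$ is a local minimum of $f+\varphi$, and let $B=\nabla^2\varphi(x_0)$. Then $\beta+B[\cdot]\ge0$. Hence $(M+B)[d]\ge\alpha(d)-\beta(d)$ for every $M\in\partial^2f(x_0)$, which proves "$\le$" in (2.3).

Conversely, fix $d\in S$ and $c<\beta(d)$, and apply Lemma 2.2 with $u=\beta$. The $\Delta_t$ have a common Lipschitz constant on $S$, so $\Delta_t+B[\cdot]$ is bounded below on $S$ by a positive constant for all small $t$. Thus $f+\varphi_B$ has quadratic growth at $x_0$. Its generalized Hessian contains a matrix whose value at $d$ is $\alpha(d)-c$. Letting $c\uparrow\beta(d)$ completes the proof. □

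### 2.2. *Examples*

We say that $f$ is *twice directionally differentiable* at $x_0$ if

$$f''(x_0;d)=\lim_{t\downarrow0}\Delta_t(d)$$

exists for every $d$. The convergence is then locally uniform. The function $f''(x_0;\cdot)$ is the only blow-up, it is positively homogeneous of degree two, and

$$\beta(d)=\min\{f''(x_0;d),f''(x_0;-d)\}.\tag{2.4}$$

**Example 2.1.** *Penalty functions and augmented Lagrangians.* Let $f=f_0+\sum_{i=1}^m[g_i^+]^2$, where $f_0$ and the $g_i$ are $C^2$. Put $I_0=\{i\mid g_i(x_0)=0\}$, and suppose that the vectors $a_i=\nabla g_i(x_0)$, $i\in I_0$, are linearly independent. Let $A$ be the Hessian at $x_0$ of $f_0+\sum_{i\notin I_0}[g_i^+]^2$.

The set $\partial^2f(x_0)$ is the convex hull of the matrices $A+2\sum_{i\in I'}a_ia_i^T$ with $I'\subset I_0$. Therefore

$$\alpha(d)=A[d],\qquad f''(x_0;d)=A[d]+2\sum_{i\in I_0}(\langle a_i,d\rangle^+)^2,$$

and $f$ is exact at $x_0$ if and only if $I_0$ has at most one element. For instance,

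$$(x_1^+)^2+(x_2^+)^2+x_1^2+x_2^2+\tfrac52x_1x_2$$

has quadratic growth at $0$, although its Hessian is indefinite in the negative quadrant.

**Example 2.2.** *Squared distance functions.* Let $C$ be a closed convex set with nonempty interior, let $x_0\in C$, and let $f=\frac12d_C^2$. Then $\alpha=0$ and $f''(x_0;\cdot)=d_T^2$, where $T$ is the tangent cone to $C$ at $x_0$. So $f$ is exact at $x_0$ if and only if $T\cup(-T)=\mathbb R^p$, that is, if and only if $C$ has at most one supporting hyperplane at $x_0$.

**Example 2.3.** *Slow oscillation.* Let $\mathcal A$ be any nonempty compact convex set of symmetric matrices. Choose a smooth curve $s\mapsto A(s)\in\mathcal A$, $s\in\mathbb R$, that clusters at every point of $\mathcal A$ as $s\to+\infty$ and satisfies $A'(s),A''(s)\to0$. It suffices to run more and more slowly along segments joining the terms of a suitable sequence. Put

$$f(x)=\tfrac12A(-\ln\|x\|)[x],\qquad f(0)=0.$$

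This function is smooth off the origin, and $\nabla^2f(x)=A(-\ln\|x\|)+o(1)$ as $x\to0$. Hence $f\in C^{1,1}(\mathbb R^p)$ and $\partial^2f(0)=\mathcal A$. For $d\in S$ we have $\Delta_t(d)=A(-\ln|t|)[d]$, so $\beta=\alpha$ and $f$ is exact everywhere.

Without a further assumption, then, exactness places no restriction on the set $\partial^2f(x_0)$.

### 2.3. *The Structure of Exact Functions*

Once second-order directional derivatives exist, the freedom seen in Ex. 2.3 disappears.

**Theorem 2.2.** *Let $f\in C^{1,1}(\mathcal O)$ be twice directionally differentiable at $x_0$. Then $f$ is exact at $x_0$ if and only if there are a matrix $A$ and a vector $a$ such that*

$$f(x_0+d)=f(x_0)+\langle\nabla f(x_0),d\rangle+\tfrac12A[d]+\tfrac12(\langle a,d\rangle^+)^2+o(\|d\|^2)\tag{2.5}$$

*and*

$$M\succeq A\quad\text{for all }M\in\partial^2f(x_0).\tag{2.6}$$

*In that case $A$ belongs to $\partial^2f(x_0)$ and is its least element.*

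Condition (2.6) does not follow from (2.5). The function in [6, Remark 3.1] has $f''(0;\cdot)=0$ and $\partial^2f(0)=[-1,1]$.

Thm. 2.2 is the limiting case of the following estimate.

**Theorem 2.3.** *Let $f\in C^{1,1}(\mathcal O)$ be twice directionally differentiable at $x_0$. Call $\rho\ge0$ admissible if there are $A$ and $a$ satisfying (2.6) and*

$$A[d]+(\langle a,d\rangle^+)^2\le f''(x_0;d)\le A[d]+\big(\langle a,d\rangle^++\rho\|d\|\big)^2,\qquad d\in\mathbb R^p.\tag{2.7}$$

(i) *If $\rho$ is admissible, then $\gamma(f,x_0)\le\rho^2$.*

(ii) *The number $\rho$ defined by $\rho^2=(16\log_2p+12)\,\gamma(f,x_0)$ is admissible.*

(iii) *For every $p\ge2$ there is such a function with $\gamma(f,x_0)\le2$ for which every admissible $\rho$ satisfies $\rho^2\ge\frac12\ln p$.*

The proof of the necessary condition in [6, Thm. 3.1] uses minimality only at a sequence of distances from $x_0$. Call $x_0$ a *spherical minimum* of a function $F$ if $F\ge F(x_0)$ on a sequence of spheres centered at $x_0$ whose radii tend to $0$. If (1.1) is required at spherical minima, no additional differentiability is needed.

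**Theorem 2.4.** *For every $f\in C^{1,1}(\mathcal O)$ the following are equivalent.*

(a) *Whenever $\varphi$ is $C^2$ and $x_0$ is a spherical minimum of $f+\varphi$, all matrices of $\partial^2(f+\varphi)(x_0)$ are positive semidefinite.*

(b) *The set $\partial^2f(x_0)$ has a least element $A$, and there are unit vectors $n_r$ such that*

$$f(x_0+d)=f(x_0)+\langle\nabla f(x_0),d\rangle+\tfrac12A[d]+o(r^2)$$

*as $r\downarrow0$, uniformly on the half-ball $\{d\mid\|d\|\le r,\ \langle n_r,d\rangle\le0\}$.*

We give two examples before the proofs. The second establishes Thm. 2.3(iii).

**Example 2.4.** *Piecewise quadratic functions.* Let $f\in C^1(\mathbb R^p)$ be quadratic on each of finitely many polyhedra covering $\mathbb R^p$. Then $f$ is exact everywhere if and only if

$$f(x)=\text{a quadratic}+\sum_{j=1}^kc_j\big[(\langle a,x\rangle-b_j)^+\big]^2$$

for a single vector $a$ and real numbers $b_j,c_j$.

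Indeed, for a piecewise quadratic function the remainder in (2.5) vanishes for small $d$. If $f$ is exact everywhere, the closed set where $f$ is not locally quadratic therefore coincides with a hyperplane near each of its points. It is thus a finite union of disjoint, hence parallel, hyperplanes, and the formula follows. The converse follows from Ex. 2.1 and the identity $-(t^+)^2=((-t)^+)^2-t^2$.

**Example 2.5.** *Entropy.* Let $p\ge2$ and $0<\tau<1$. The quadratic forms

$$w_i(x)=(1-\tau)x_i^2+\frac\tau p\|x\|^2$$

are positive definite and have sum $\|x\|^2$. Put $f=\frac12q$, where

$$q(x)=-\sum_{i=1}^pw_i(x)\ln\frac{w_i(x)}{\|x\|^2},\qquad q(0)=0.$$

The function $q$ is even, homogeneous of degree two, and smooth off the origin. So $f\in C^{1,1}(\mathbb R^p)$, and at $x_0=0$ we have $f''(0;\cdot)=\beta=q$.

Let $w_i(x,d)$ be the symmetric bilinear form of $w_i$. For $x\ne0$, differentiation gives

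$$\nabla^2f(x)[d]=-\sum_iw_i(d)\ln\frac{w_i(x)}{\|x\|^2}-2\sum_i\frac{w_i(x,d)^2}{w_i(x)}+2\frac{\langle x,d\rangle^2}{\|x\|^2}.$$

The first term is at least $q(d)$, because relative entropy is nonnegative. The second is at least $-2\sum_iw_i(d)=-2\|d\|^2$, by the Cauchy–Schwarz inequality. Hence $\alpha\ge q-2\|\cdot\|^2$, and $\gamma(f,0)\le2$ by Thm. 2.1.

Suppose that (2.7) holds. Since $q$ is even, $A[d]\le q(d)\le A[d]+\rho^2$ on $S$. Averaging the first inequality over the coordinate vectors $e_i$ gives $\operatorname{tr}A/p\le q(e_1)$. Averaging the second over the vectors $(\pm1,\dots,\pm1)/\sqrt p$, at which $q=\ln p$, gives $\ln p\le\operatorname{tr}A/p+\rho^2$. Thus

$$\rho^2\ge\ln p-q(e_1).$$

As $q(e_1)\to0$ when $\tau\to0$, the right side exceeds $\frac12\ln p$ for small $\tau$.

The remaining proofs rest on two lemmas. The first is a quantitative Jordan–von Neumann theorem, proved by the methods of [5, 12].

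**Lemma 2.3.** *Let $u$ be a continuous function on a Euclidean space of dimension $k\ge1$, with $u(tx)=t^2u(x)$ for all real $t$. Suppose that, for all $x,y$,*

$$|u(x+y)+u(x-y)-2u(x)-2u(y)|\le2\gamma(\|x\|^2+\|y\|^2).\tag{2.8}$$

*Then there is a matrix $Q$ such that $|u(x)-Q[x]|\le(2\log_2k+1)\gamma\|x\|^2$ for all $x$.*

*Proof.* Let $X,Y$ be independent symmetric random vectors with finite second moments. Then $X+Y$ and $X-Y$ have the same law, so (2.8) gives

$$|\mathbb Eu(X+Y)-\mathbb Eu(X)-\mathbb Eu(Y)|\le\gamma(\mathbb E\|X\|^2+\mathbb E\|Y\|^2).$$

Second moments add over independent symmetric summands. Splitting a sum into two halves and arguing by induction, we obtain, for at most $2^n$ such summands,

$$\Big|\mathbb Eu\Big(\sum_iX_i\Big)-\sum_i\mathbb Eu(X_i)\Big|\le n\gamma\sum_i\mathbb E\|X_i\|^2.\tag{2.9}$$

Choose $Q$ to minimize $D=\max_{\|e\|=1}|r(e)|$, where $r=u-Q[\cdot]$. We may assume $D>0$. The origin lies in the convex hull of the compact set

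$$\{r(e)ee^T\mid\|e\|=1,\ |r(e)|=D\}.$$

Otherwise separation would give a matrix $B$ with $r(e)B[e]>0$ at all these $e$, and $Q+sB$ would be a better approximation for small $s>0$.

Put $N=k(k+1)/2+1$. By Carathéodory's theorem there are at most $N$ unit vectors $e_i$, signs $\sigma_i$, and weights $\theta_i\ge0$ of sum $1$ such that

$$r(e_i)=\sigma_iD,\qquad\sum_i\theta_i\sigma_ie_ie_i^T=0.$$

In particular $D=\sum_i\theta_i\sigma_iu(e_i)$.

Let the $\xi_i$ be independent standard normal variables, and put

$$G_\pm=\sum_{\sigma_i=\pm1}\xi_i\sqrt{\theta_i}\,e_i.$$

These two centered Gaussian vectors have the same covariance, hence the same law. Apply (2.9) to each of them with $n=\lceil\log_2N\rceil$. Since $\mathbb Eu(\xi_i\sqrt{\theta_i}e_i)=\theta_iu(e_i)$, we get

$$D\le\mathbb Eu(G_+)-\mathbb Eu(G_-)+n\gamma=n\gamma.$$

Finally $n\le2\log_2k+1$, because $N=2$ for $k=1$ and $N\le k^2$ for $k\ge2$. □

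**Lemma 2.4.** *Let $g$ be a blow-up, $V$ a subspace of $\mathbb R^p$, and $\gamma\ge0$. Suppose that*

$$\min\{g(x),g(-x)\}\le\alpha(x)+\gamma\|x\|^2,\qquad x\in V.\tag{2.10}$$

*Put $\eta=(4\log_2p+3)\gamma$. Then there is a matrix $A$ with $A[\cdot]\le\alpha$ on $V$ such that $h=g-A[\cdot]$ is convex and nonnegative on $V$, and*

$$\min\{h(x),h(-x)\}\le\eta\|x\|^2,\qquad x\in V.\tag{2.11}$$

*If $g$ is positively homogeneous of degree two, there is also a vector $a\in V$ with*

$$\langle a,x\rangle^+\le\sqrt{h(x)}\le\langle a,x\rangle^++2\sqrt\eta\,\|x\|,\qquad x\in V.\tag{2.12}$$

*Proof.* We may assume $V\ne\{0\}$. Fix $x,y\in V$. By (2.10) we can choose $u\in\{\pm(x+y)\}$ and $v\in\{\pm(x-y)\}$ such that

$$g(u)+g(v)\le\alpha(x+y)+\alpha(x-y)+2\gamma(\|x\|^2+\|y\|^2).$$

Whichever signs were chosen, the vectors $(u+v)/2$ and $(u-v)/2$ are $x$ and $y$ up to sign and order. Using (2.2), the inequality $g\ge\alpha$, and the evenness of $\alpha$, we find

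$$g(u)+g(v)\ge2g\Big(\frac{u+v}2\Big)+2\alpha\Big(\frac{u-v}2\Big)\ge2\alpha(x)+2\alpha(y).\tag{2.13}$$

Consequently

$$\alpha(x+y)+\alpha(x-y)-2\alpha(x)-2\alpha(y)\ge-2\gamma(\|x\|^2+\|y\|^2).$$

Replacing $(x,y)$ by $(x+y,x-y)$ and dividing by $-2$ gives the corresponding upper bound. So $\alpha$ satisfies (2.8) on $V$.

Let $Q$ be given by Lemma 2.3 on $V$, extended to $\mathbb R^p$ in any way. Put $D=(2\log_2p+1)\gamma$ and $A=Q-DI$. Then

$$A[x]\le\alpha(x)\le A[x]+2D\|x\|^2,\qquad x\in V.$$

By (2.2), the restriction of $h$ to $V$ lies above its tangent planes. It is therefore convex, and it is nonnegative because $g\ge\alpha$. Inequality (2.11) follows from (2.10), since $2D+\gamma=\eta$.

Now let $g$ be positively homogeneous of degree two. On $V$, the function $\sqrt h$ is the gauge of the closed convex neighborhood $\{h\le1\}$ of the origin. It is therefore the support function of a compact convex set $C\subset V$ containing $0$. Let $a$ be a point of $C$ of greatest norm, and let $b\in C$ be arbitrary.

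Let $z=\theta a-(1-\theta)b$ be the point of least norm on the segment from $a$ to $-b$. If $z\ne0$, the unit vector $d=z/\|z\|$ satisfies $\langle a,d\rangle\ge\|z\|$ and $\langle b,-d\rangle\ge\|z\|$. By (2.11), we have $\|z\|\le\sqrt\eta$ in all cases.

Dividing by $\max\{\theta,1-\theta\}\ge\frac12$, we obtain $s\in[0,1]$ such that $\|b-sa\|\le2\sqrt\eta$ or $\|a-sb\|\le2\sqrt\eta$. The second inequality implies the first, because

$$\|a-sb\|^2-\|b-sa\|^2=(1-s^2)(\|a\|^2-\|b\|^2)\ge0.$$

Thus $C$ contains the segment $[0,a]$ and lies within distance $2\sqrt\eta$ of it. Passing to support functions gives (2.12). □

*Proof of Thm. 2.3.* If $\rho$ is admissible, then $\alpha\ge A[\cdot]$ by (2.6). Applying (2.7) to whichever of $\pm d$ has nonpositive inner product with $a$ gives $\beta(d)\le A[d]+\rho^2\|d\|^2$. So (i) follows from Thm. 2.1.

By (2.3) and (2.4), the blow-up $g=f''(x_0;\cdot)$ satisfies (2.10) with $V=\mathbb R^p$ and $\gamma=\gamma(f,x_0)$. Lemma 2.4 then gives (2.6) and (2.7) with $\rho^2=4\eta$. This is (ii). Part (iii) is Ex. 2.5. □

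*Proof of Thm. 2.2.* By Thm. 2.3, $f$ is exact at $x_0$ if and only if $\rho=0$ is admissible. For $\rho=0$, condition (2.7) is equivalent to (2.5), since $\Delta_t$ converges uniformly on $S$. In that case $f''(x_0;\cdot)=A[\cdot]$ on a half-space, so $A\in\partial^2f(x_0)$ by Lemma 2.1. □

*Proof of Thm. 2.4.* We first record an elementary fact.

**(F₃)** A closed convex cone $Z$ in a Euclidean space $V$ with $Z\cup(-Z)=V$ is either $V$ or a half-space.

Indeed, if $Z\ne V$, then $Z\subset\{\langle n,\cdot\rangle\le0\}$ for some $n\ne0$. If $\langle n,d\rangle<0$, then $-d\notin Z$, and so $d\in Z$.

Assume (a), and let $g=\lim\Delta_{t_k}$ be any blow-up. For $d\in S$ and $c<\min\{g(d),g(-d)\}$, take $B$ from Lemma 2.2 with $u=g$. The spheres of radii $t_k$ show that $x_0$ is a spherical minimum of $f+\varphi_B$. By (a), $\alpha(d)\ge c$. Hence $\min\{g(d),g(-d)\}=\alpha(d)$ on $S$. For every $s>0$ the function $s^{-2}g(s\,\cdot)$ is again a blow-up, so this identity holds on all of $\mathbb R^p$.

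Lemma 2.4 with $\gamma=0$ now shows that $\alpha=A[\cdot]$ for some $A$. It also shows that the zero set of $g-\alpha$ is closed and convex, and contains $x$ or $-x$ for every $x$. This set contains $0$, hence one of any two opposite rays. By (F₃), applied to its recession cone, it contains a half-space whose boundary passes through $0$. Lemma 2.1 gives $A\in\partial^2f(x_0)$, so $A$ is the least element.

We have shown that every blow-up equals $A[\cdot]$ on such a half-space. By compactness,

$$\inf_{n\in S}\ \max\{|\Delta_r(d)-A[d]|\mid\|d\|\le1,\ \langle n,d\rangle\le0\}\longrightarrow0\quad\text{as }r\downarrow0,$$

which is (b).

Conversely, assume (b). Let $x_0$ be a spherical minimum of $f+\varphi$ with radii $r_k$, and put $B=\nabla^2\varphi(x_0)$. The gradient of $f+\varphi$ vanishes at $x_0$, so $\Delta_{r_k}(\pm d)+B[d]\ge-o(1)$ for $d\in S$. For each $k$, one of the points $\pm r_kd$ lies in the half-ball of (b). Hence $A+B\succeq0$, and (a) follows. □

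### 2.4. *Equality in the Chain Rule*

Put $f^{00}(x_0;u,v)=\max\{\langle Mu,v\rangle\mid M\in\partial^2f(x_0)\}$. Let $F=(F_1,\dots,F_p)$ be a $C^2$ mapping with $F(z_0)=x_0$ and with Jacobian matrix $J$ at $z_0$. Put $N=\sum_i\frac{\partial f}{\partial x_i}(x_0)\nabla^2F_i(z_0)$. Thm. 2.2 of [6] gives

$$(f\circ F)^{00}(z_0;u,v)\le\langle Nu,v\rangle+f^{00}(x_0;Ju,Jv).\tag{2.14}$$

It is also asserted there that equality always holds in this situation. That assertion needs correction. For $f(x)=(x_1^+)^2+(x_2^+)^2$, $F(t)=(t,-t)$, $z_0=0$ and $u=v=1$, the two sides are $2$ and $4$.

We can determine the equality case when $\nabla f$ is semismooth at $x_0$ in the sense of [15]. We use only the following consequence of semismoothness: for every $d$, the numbers $M[d]$ with $M\in\partial^2f(x_0+td)$ have a limit as $t\downarrow0$. By (F₂), the derivative $f''(x_0;d)$ then exists and equals this limit.

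**Corollary 2.1.** *Let $\nabla f$ be semismooth at $x_0$. Equality holds in (2.14) for all $C^2$ mappings $F$ and all $u,v$ if and only if (2.5) holds for some $A$ and $a$ with*

$$\partial^2f(x_0)=\{A+s\,aa^T\mid0\le s\le1\}.$$

*Proof.* Let $\psi(t)=f(x_0+td)$. By (F₁) and (F₂), wherever $\psi''(t)$ exists it equals $M[d]$ for some $M\in\partial^2f(x_0+td)$. So $\partial^2\psi(0)$ is the interval with endpoints $f''(x_0;\pm d)$. Equality in (2.14) for $F(t)=x_0+td$ says that this interval is $\{M[d]\mid M\in\partial^2f(x_0)\}$.

Comparing lower endpoints shows that $f$ is exact, so (2.5) and (2.6) hold. Comparing upper endpoints gives $0\preceq M-A\preceq aa^T$, whence $M=A+s\,aa^T$ with $0\le s\le1$. Both $A$ and $A+aa^T$ belong to $\partial^2f(x_0)$ by Lemma 2.1.

Conversely, under the stated conditions,

$$(f\circ F)''(z_0;u)=(N+J^TAJ)[u]+(\langle J^Ta,u\rangle^+)^2.$$

By Lemma 2.1, $\partial^2(f\circ F)(z_0)$ contains $N+J^TAJ$ and $N+J^T(A+aa^T)J$. This gives the reverse of (2.14). □

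## 3. Second-Order Optimality Conditions Valid for Every Matrix

We now apply these results to minimization problems, beginning with $C^{1,1}$ data.

### 3.1. *Unconstrained Problems*

**Corollary 3.1.** *A function $f\in C^{1,1}(\mathcal O)$ is exact at $x_0$ if and only if, for every $C^2$ function $\varphi$, quadratic growth of $f+\varphi$ at $x_0$ implies strong convexity of $f+\varphi$ near $x_0$.*

*Proof.* Suppose that $f$ is exact and that $f+\varphi$ has quadratic growth with constant $\kappa$. Applying Def. 2.1 to $\varphi-\kappa\|\cdot-x_0\|^2$ shows that all matrices of $\partial^2(f+\varphi)(x_0)$ are $\succeq2\kappa I$. Strong convexity near $x_0$ follows from (F₁) and (F₂). The converse follows from the last assertion of Thm. 2.1, since the Hessians of a convex function are positive semidefinite. □

Although exactness is rigid, for semialgebraic functions it holds often enough to cover almost all one-parameter families of problems. This parallels the fact that, in generic one-parameter smooth programs, strict complementarity fails for only one constraint at a time [8].

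**Theorem 3.1.** *Let $f\in C^{1,1}(\mathcal O)$ be semialgebraic. Then $f$ is exact outside a semialgebraic set $Z$ of dimension at most $p-2$, which is empty if $p=1$.*

*Consequently, let $\varphi\in C^2(\mathcal O)$ and let $v:[0,1]\to\mathbb R^p$ be Lipschitz. For almost every $w\in\mathbb R^p$, condition (1.1) holds at every local minimum of every function*

$$f+\varphi-\langle v(s)+w,\cdot\rangle,\qquad0\le s\le1.$$

*Proof.* We use standard properties of semialgebraic sets [3]. There is a relatively closed semialgebraic set $\Sigma\subset\mathcal O$ of dimension at most $p-1$ off which $f$ is $C^2$. Let $\Gamma$ be the graph of $\nabla^2f$ over $\mathcal O\setminus\Sigma$. It has dimension $p$, so $\overline\Gamma\setminus\Gamma$ has dimension at most $p-1$. Hence the points of $\Sigma$ over which $\overline\Gamma$ has an infinite fiber form a set of dimension at most $p-2$. Let $Z$ consist of these points and of those near which $\Sigma$ is not a $C^1$ hypersurface. Then $\dim Z\le p-2$.

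Let $x_0\in\Sigma\setminus Z$. On each side of $\Sigma$ near $x_0$, the Hessian is bounded and continuous. Its cluster set at $x_0$ from that side is therefore connected. Being finite, it is a single matrix. Denote the two matrices by $A_+$ and $A_-$. Since $\Sigma$ is a null set, $\partial^2f(x_0)$ is the segment joining them.

If $d$ points transversally into the $\pm$ side, then $f''(x_0;d)=A_\pm[d]$. Thus

$$\beta(d)=\min\{A_+[d],A_-[d]\}=\alpha(d)$$

for all transversal $d$, and for all $d$ by continuity. By Thm. 2.1, $f$ is exact at $x_0$.

If a local minimum of one of the perturbed functions lies in $Z$, then $w=\nabla(f+\varphi)(x)-v(s)$ for some $(x,s)\in Z\times[0,1]$. These $w$ form a locally Lipschitz image of a semialgebraic set of dimension at most $p-1$, which is a null set. □

**Remark 3.1.** The bound $p-2$ is attained. By Ex. 2.1, the function $(x_1^+)^2+(x_2^+)^2$ fails to be exact on $\{x_1=x_2=0\}$.

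### 3.2. *Constrained Problems*

Consider the problem

$$\text{minimize }f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (i=1,\dots,m),\quad h_j(x)=0\ \ (j=1,\dots,n),\tag{C}$$

with $C^{1,1}$ data. Let $x_0$ be a Kuhn–Tucker point at which the gradients of the active constraints are linearly independent. Let $(\lambda,\mu)$ be its multiplier, and put $L=f+\sum\lambda_ig_i+\sum\mu_jh_j$. The critical cone is

$$K=\left\{d\ \middle|\ \begin{array}{ll}\langle\nabla g_i(x_0),d\rangle=0&\text{if }\lambda_i>0,\\ \langle\nabla g_i(x_0),d\rangle\le0&\text{if }\lambda_i=g_i(x_0)=0,\\ \langle\nabla h_j(x_0),d\rangle=0&\text{for all }j\end{array}\right\}.$$

By linear independence, $K$ is the tangent cone at $x_0$ to the set $G(\lambda)$ of feasible points satisfying $g_i=0$ whenever $\lambda_i>0$ [6, Sect. 3.2]. Moreover, $K$ is a subspace precisely when strict complementarity holds.

We call (C) *exact at* $x_0$ if the following holds. Whenever $\varphi$ is $C^2$, $\nabla\varphi(x_0)=0$, and $x_0$ is a local minimum of $f+\varphi$ on the feasible set, we have

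$$M[d]\ge0\quad\text{for all }M\in\partial^2(L+\varphi)(x_0)\text{ and all }d\in K.$$

The condition $\nabla\varphi(x_0)=0$ keeps the multiplier and the cone fixed.

**Theorem 3.2.** *Under the assumptions above, let $L$ be twice directionally differentiable at $x_0$. Then (C) is exact at $x_0$ if and only if there are $A$ and $a$, with $a=0$ unless strict complementarity holds, such that for all $d\in K$ and all $M\in\partial^2L(x_0)$,*

$$L''(x_0;d)=A[d]+(\langle a,d\rangle^+)^2,\qquad M[d]\ge A[d].\tag{3.1}$$

Thus an exact problem has room for a penalty term on its critical cone only if no constraint is degenerate.

*Proof.* Let $q=L''(x_0;\cdot)$, define $\alpha$ by (2.1) for $L$, and put $B=\nabla^2\varphi(x_0)$. We first recall two standard facts.

If $x_0$ is a local minimum of the perturbed problem, then $q+B[\cdot]\ge0$ on $K$. This holds because $L=f$ on $G(\lambda)$, $\nabla L(x_0)=0$, and the second-order difference quotients converge locally uniformly.

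If $q+B[\cdot]>0$ on $K\cap S$, then $x_0$ is a local minimum. Otherwise there are feasible points $x_0+t_ke_k$ with smaller objective value, where $t_k\downarrow0$ and $e_k\to e\in S$. The vector $e$ satisfies the linearized constraints and $\langle\nabla f(x_0),e\rangle\le0$, so $e\in K$ by the Kuhn–Tucker equation. Since $L\le f$ on the feasible set, with equality at $x_0$, we get $q(e)+B[e]\le0$, a contradiction.

Suppose that (3.1) holds and that $x_0$ is a local minimum of the perturbed problem. The first fact gives $(A+B)[d]\ge0$ on $K$; when $a\ne0$ we use here that $K=-K$. So (C) is exact.

Conversely, let (C) be exact. Apply Lemma 2.2 to the function equal to $q$ on $K\cap S$ and to $+\infty$ elsewhere, and then use the second fact. Together with $q\ge\alpha$, this gives

$$\alpha(d)=\min\{q(e)\mid e\in\{d,-d\}\cap K\},\qquad d\in K.\tag{3.2}$$

If $K$ is a subspace, Lemma 2.4 with $V=K$ and $\gamma=0$ yields (3.1).

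Suppose that $K$ is not a subspace. For $d$ in the relative interior of $K$ we have $-d\notin K$. So (3.2) and continuity give $q=\alpha$ on $K$. Let $x,y\in K$ and $t>0$. By (2.2),

$$q(x+ty)\ge q(x)+t\langle\nabla q(x),y\rangle+t^2q(y).$$

By homogeneity, as $t\to\infty$,

$$q(x+ty)=t^2q(y+x/t)=t^2q(y)+t\langle\nabla q(y),x\rangle+o(t).$$

Hence $\langle\nabla q(y),x\rangle\ge\langle\nabla q(x),y\rangle$, and equality follows on exchanging $x$ and $y$.

Choose a basis $y_1,\dots,y_k$ of the span of $K$ consisting of vectors of $K$. For $x=\sum s_iy_i\in K$, Euler's identity gives

$$2q(x)=\sum_is_i\langle\nabla q(x),y_i\rangle=\sum_{i,l}s_is_l\langle\nabla q(y_i),y_l\rangle.$$

So $q=\alpha$ is a quadratic form on $K$, which is (3.1) with $a=0$. □

### 3.3. *Problems with Extended-Real-Valued Data*

The property in Cor. 3.1 has a counterpart for functions that have no generalized Hessian matrix, and the rigidity persists there.

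Let $F:\mathbb R^p\to(-\infty,+\infty]$ be lower semicontinuous and finite at $x_0$. We make two assumptions.

**(H₁)** The point $x_0$ is a proximal critical point: $F(x)\ge F(x_0)-r\|x-x_0\|^2$ near $x_0$ for some $r\ge0$.

**(H₂)** The function $F$ is twice epi-differentiable at $x_0$ for the subgradient $0$: the functions $d\mapsto2[F(x_0+td)-F(x_0)]/t^2$ epi-converge, as $t\downarrow0$, to a function $q$.

Then $q$ is lower semicontinuous and positively homogeneous of degree two, with $q(0)=0$ and $q\ge-2r\|\cdot\|^2$; see [17, Ch. 13]. Following [14], we call $x_0$ a *tilt-stable* minimum of a function $G$ if, for some $\delta>0$, the mapping

$$v\mapsto\operatorname*{argmin}_{\|x-x_0\|\le\delta}\{G(x)-\langle v,x\rangle\}$$

is single-valued and Lipschitz near $0$, with value $x_0$ at $0$.

**Theorem 3.3.** *Assume* (H₁) *and* (H₂). *Suppose that, for every matrix $B$, quadratic growth of $F+\frac12B[\cdot-x_0]$ at $x_0$ implies that $x_0$ is a tilt-stable minimum of this function. Then there are a subspace $V$, a matrix $A$ and a vector $a$ such that one of the following holds.*

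(i) *$q(d)=A[d]+(\langle a,d\rangle^+)^2$ on $V$, and $q=+\infty$ elsewhere.*

(ii) *$q(d)=A[d]$ on $\{d\in V\mid\langle a,d\rangle\le0\}$, and $q=+\infty$ elsewhere.*

*Proof.* We first show that

$$q+B[\cdot]>0\text{ on }S\quad\Longrightarrow\quad q+B[\cdot]\text{ is convex.}\tag{3.3}$$

By epi-convergence and compactness of $S$, the hypothesis of (3.3) gives quadratic growth, and hence tilt stability. Let $X(v)$ be the corresponding minimizer, and put $k=\frac12(q+B[\cdot])$.

The mappings $v\mapsto(X(tv)-x_0)/t$ vanish at $0$ and have a common Lipschitz constant. Along a sequence $t\downarrow0$ they converge locally uniformly to a Lipschitz mapping $X_0$ on $\mathbb R^p$. The point $(X(tv)-x_0)/t$ minimizes

$$d\mapsto\frac{F(x_0+td)-F(x_0)}{t^2}+\tfrac12B[d]-\langle v,d\rangle$$

on the ball of radius $\delta/t$. By epi-convergence, $X_0(v)$ minimizes $k-\langle v,\cdot\rangle$ on $\mathbb R^p$.

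It follows that the conjugate $k^*$ is finite, that $X_0(v)\in\partial k^*(v)$, and that $k=k^{**}$ on the range of $X_0$. The inequalities

$$0\le k^*(w)-k^*(v)-\langle X_0(v),w-v\rangle\le\langle X_0(w)-X_0(v),w-v\rangle$$

show that $k^*$ is differentiable with gradient $X_0$. The range of $X_0$ is therefore the domain of $\partial k^{**}$, which contains the relative interior of $\operatorname{dom}k^{**}$ [16, Thms. 23.4 and 23.5].

Any point of $\operatorname{dom}k^{**}$ can be approached along a segment from the relative interior, and $k^{**}$ is continuous along that segment [16, Thm. 7.5]. Lower semicontinuity of $k$ then gives $k\le k^{**}$ everywhere. So $k=k^{**}$, and (3.3) is proved.

Now put $\beta(d)=\min\{q(d),q(-d)\}$. Let $y\ne0$, and let $c<\beta(y)$ be real. Lemma 2.2 gives a matrix $B$ with $B[y]=-c$ to which (3.3) applies. Hence $q(x+y)+q(x-y)\ge2q(x)+2c$ for all $x$. Letting $c\uparrow\beta(y)$, we obtain

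$$q(x+y)+q(x-y)\ge2q(x)+2\beta(y),\tag{3.4}$$

which is trivially true for $y=0$ as well. The choice of signs used in (2.13) gives

$$\beta(x+y)+\beta(x-y)\ge2\beta(x)+2\beta(y).$$

Substituting $(x+y,x-y)$ for $(x,y)$ gives the reverse inequality. No subtraction of infinite values is involved. Thus $V=\{\beta<\infty\}$ is a subspace on which $\beta$ satisfies the parallelogram law, and $q=+\infty$ outside $V$.

On $V$, the nonnegative function $\beta+2r\|\cdot\|^2$ also satisfies the parallelogram law, so it is midpoint convex. Being lower semicontinuous and finite, it is convex and continuous. Lemma 2.3 with $\gamma=0$ gives $\beta=A[\cdot]$ on $V$, the case $V=\{0\}$ being trivial.

By (3.4) and lower semicontinuity, $h=q-A[\cdot]$ is convex on $V$. It is nonnegative, and its zero set is a closed convex cone containing $d$ or $-d$ for every $d\in V$. By (F₃), either $h=0$, which gives (i) with $a=0$, or the zero set is a half-space $\{\langle e,\cdot\rangle\le0\}$ of $V$ with $e\in V\cap S$.

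In the second case, the sublinear function $\sqrt h$ vanishes on $V\cap e^\perp$, so $h(d)=h(\langle e,d\rangle e)$. If $h(e)<\infty$, we obtain (i) with $a=\sqrt{h(e)}\,e$. Otherwise we obtain (ii) with $a=e$. □

**Remark 3.2.** Every function listed in Thm. 3.3 occurs. For such a $q$, positivity of $q+B[\cdot]$ on $S$ forces $A+B$ to be positive definite on $V$. Then $q+B[\cdot]$ is strongly convex, so $F=\frac12q$ satisfies the hypotheses at $x_0=0$.
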